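# Optimal Zeroth-Order Minimisation of Smooth Quasar-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to minimise a $\gamma$-quasar-convex function on $\mathbb R^n$ with an $L_1$-Lipschitz gradient. Let $R$ bound the initial distance to the minimiser, let $\epsilon$ be the tolerance, and put $M=\gamma^{-1}\sqrt{L_1R^2/\epsilon}$. Farzin, Pun, Braun and Shames proved that $\mathcal O(nM^2)$ values suffice, and a randomised accelerated method has since achieved $\mathcal O(nM)$. We give a deterministic method that uses $\mathcal O(n^2\log(1+M/n))$ values, and we prove that every randomised method needs $\Omega(n\min\{M,n/\log^3(2n)\})$. The complexity is therefore $\Theta(nM)$ when $M\le n/\log^3(2n)$, and $n\min\{n,M\}$ up to logarithmic factors in every dimension. For $\beta$-strongly quasar-convex functions with $\gamma$ below an absolute constant, the complexity is $\Theta(n\gamma^{-1}\sqrt{L_1/\beta}\log(\beta R^2/\epsilon))$ in an analogous range of dimensions.

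## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is smooth, possibly non-convex, and accessible only through its values. Methods for this setting are called zeroth-order (ZO) methods. We assume that $f$ is quasar-convex, a property that holds, under suitable hypotheses, in linear system identification (Hardt et al., 2018) and in generalised linear models (Wang and Wibisono, 2023). The known bounds are conveniently expressed through

$$M=\frac1\gamma\sqrt{\frac{L_1R^2}{\epsilon}},$$

where $\gamma$ is the quasar-convexity parameter, $L_1$ is the Lipschitz constant of the gradient, $R$ bounds the initial distance to the minimiser and $\epsilon$ is the tolerance.

With access to gradients, Hinder et al. (2020) solve (1) in $\mathcal O(M)$ iterations, each containing a binary search. They also show that deterministic methods need $\Omega(M)$ queries in high dimension. Wang and Wibisono (2023) replace the search by randomisation, and Martínez-Rubio (2025) allows convex constraints.

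With values only, Farzin et al. (2025, Theorems 1 and 2) analyse the Gaussian smoothing method of Nesterov and Spokoiny (2017). They obtain $\mathcal O(nM^2)$ evaluations, and $\mathcal O(nL_1\gamma^{-2}\beta^{-1}\log(1/\epsilon))$ under $\beta$-strong quasar-convexity. Gbaguidi and Hermant (2026, Theorem 3.3) reduce the first bound to $\mathcal O(nM)$ by a randomised accelerated scheme. Lee and Valiant (2016) give a cutting-plane method for star-convex functions that needs no smoothness.

Lower bounds for exact values are recent. Kerger (2026) and Zhang et al. (2026) treat non-smooth convex functions. Dorn et al. (2026, Theorem 2.1) prove that smooth convex minimisation needs $\Omega(n\min\{n,\sqrt{L_1R^2/\epsilon}\})$ values. This bound lacks the factor $1/\gamma$, while that of Hinder et al. lacks the factor $n$. Together they do not decide whether the two costs multiply. We show that they do, almost until their product reaches $n^2$.

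**Contributions.**

*(i) A smaller upper bound.* A deterministic method solves (1) with $\mathcal O(n^2\log(1+M/n))$ values (Theorem 1). This is always $\mathcal O(nM)$, and it is $o(nM)$ when $M/n\to\infty$.

*(ii) A matching lower bound.* Every randomised method needs $\Omega(n\min\{M,n/\log^3(2n)\})$ exact values (Theorem 3). For $M\le n/\log^3(2n)$, this improves the bound inherited from convex functions by the full factor $1/\gamma$ and matches (i) up to a constant.

*(iii) Strong quasar-convexity.* Restarting gives $\mathcal O(n\gamma^{-1}\sqrt{L_1/\beta}\log(2\beta R^2/\epsilon))$ values (Theorem 2). For small $\gamma$, the whole product, including the logarithm, is necessary (Theorem 4).

**Outline:** Section 2 describes the model and the algorithm. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 lists open questions. The lemmas are proved in Appendix A and the main results in Appendix B.

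**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, $\mathbb I$ for the identity and $s_+=\max\{s,0\}$. The law $\mathcal N(0,s^2\mathbb I)$ is denoted by $\nu_s$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences. All asymptotic notation hides only absolute constants.

## 2 Problems of Interest And Framework

**Definition 1 (Quasar-convexity).** Let $\gamma\in(0,1]$ and $\beta\ge0$. A differentiable function $f$ with minimiser $x^*$ is *$\beta$-strongly-$\gamma$-quasar-convex* if

$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\Big(f(x)-f(x^*)+\frac\beta2\|x-x^*\|^2\Big)\qquad\forall x\in\mathbb R^n.$$

When $\beta=0$, we call it *$\gamma$-quasar-convex*.

**Assumption 1.** The gradient of $f$ is $L_1$-Lipschitz, and the minimiser in Definition 1 satisfies $\|x^*\|\le R$.

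Thus the initial point is the origin. A ZO algorithm knows all the parameters, chooses query points adaptively anywhere in $\mathbb R^n$, and receives exact values. Its cost is its worst-case number of queries. It *solves* a class if, for each $f$ in the class, its output $\hat x$ satisfies $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $1/2$. By Markov's inequality, this covers methods with expected error at most $\epsilon/2$.

We estimate gradients by forward differences. Under Assumption 1,

$$g_\mu(x)=\sum_{i=1}^n\frac{f(x+\mu e_i)-f(x)}{\mu}\,e_i\quad\text{satisfies}\quad\|g_\mu(x)-\nabla f(x)\|\le\frac{L_1\mu\sqrt n}{2}.\tag{2}$$

**Algorithm 1: Centroid Min (CM).**

*Input:* $\sigma,\mu>0$ and integers $N\ge1$, $b\ge0$. Set $y_0=0$ and $\mathcal P_0=\mathbb R^n$. For $k=0,\dots,N-1$:

1. Let $z_k$ be the mean of $\nu_\sigma$ conditioned on $\mathcal P_k$.
2. If $b=0$ or $f(z_k)\le f(y_k)$, set $x_k=z_k$. Otherwise start from $(u,v)=(y_k,z_k)$ and bisect $b$ times. The midpoint replaces $u$ if its value is at most $f(y_k)$, and replaces $v$ otherwise. Then set $x_k=u$.
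3. Set $g_k=g_\mu(x_k)$.
4. Let $y_{k+1}$ be a point of least value among $y_k$, $x_k$ and $x_k-g_k/L_1$.
5. Set $\mathcal P_{k+1}=\{z\in\mathcal P_k:\langle g_k,z-z_k\rangle\le0\}$.

*Return* $y_N$.

Each iteration uses at most $n+b+3$ values.

**Remark 1.** The line search between two sequences comes from Nesterov et al. (2021) and Hinder et al. (2020). Descent steps were combined with localisation by Bubeck et al. (2015) and Bubeck and Lee (2016). Step 1 makes no queries, and we make no claim about its arithmetic cost.

## 3 Convergence Properties of Algorithm 1

### 3.1 Quasar-Convex Functions

A large gradient produces a large decrease in Step 4. A small gradient at a suboptimal point produces a cut that passes far from $x^*$. The next lemma limits the number of such cuts.

**Lemma 1.** *The centroids satisfy $\|z_k\|\le\sigma\sqrt{2k}$. Suppose that $\|u\|\le R$ and $\rho_k:=\langle g_k,z_k-u\rangle>0$ for all $k<N$. Then, for every $s\in(0,\sigma]$,*

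$$\frac N3\le\frac{R^2}{2\sigma^2}+n\log\frac\sigma s+2s^2\sum_{k<N}\frac{\|g_k\|^2}{\rho_k^2}.$$

The proof is in Appendix A.

**Theorem 1.** *Let $f$ be $\gamma$-quasar-convex and satisfy Assumption 1, and let $0<\epsilon\le L_1R^2$. Put $m=\min\{n,M\}$ and*

$$\begin{cases}N=\lceil60m+3n\log(M/m)\rceil,\quad b=\lceil\log_2(32N^2M^2)\rceil&\text{if }M\le n^2,\\ N=\lceil6n\log(25M)\rceil,\quad b=0&\text{if }M>n^2.\end{cases}$$

*Take $\sigma=R/\sqrt m$ and $\mu=\gamma\epsilon/(6L_1RN\sqrt n)$. Then Algorithm 1 achieves $f(y_N)-f(x^*)\le\epsilon$ with*

$$\mathcal O\big(n^2\log(1+M/n)\big)$$

*function values.*

The proof is in Appendix B.

**Remark 2.** The branch $b=0$ is essentially the classical centre of gravity method with finite differences, whose bound is $\mathcal O(n^2\log(2M))$. Theorem 1 improves even on the minimum of this bound and $\mathcal O(nM)$. At $M=n\log n$, both are of order $n^2\log n$, whereas Theorem 1 gives $\mathcal O(n^2\log\log n)$.

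### 3.2 Strongly Quasar-Convex Functions

Under strong quasar-convexity, the cuts of one run also locate $x^*$ to within $R/2$. Restarting from the located point gives a linear rate.

**Theorem 2.** *Let $f$ be $\beta$-strongly-$\gamma$-quasar-convex and satisfy Assumption 1, with $0<\beta\le L_1$ and $0<\epsilon\le\beta R^2$. Algorithm 1 with restarts deterministically finds an $\epsilon$-optimal point using*

$$\mathcal O\left(\frac n\gamma\sqrt{\frac{L_1}{\beta}}\log\frac{2\beta R^2}{\epsilon}\right)$$

*function values.*

The restart rule and the proof are in Appendix B.

## 4 Optimality of Algorithm 1

### 4.1 Hard Examples

Our examples contain a sequence of hidden keys. To see the next key, an algorithm must match the preceding keys at a point where an unknown quadratic form is small. This forces it to solve a sequence of ill-conditioned linear systems. All the systems share one matrix, so the main task is to show that their costs add up.

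Chains of hidden directions are standard in lower bounds (Carmon et al., 2020; Hinder et al., 2020). Wishart matrices were used for gradient queries by Braverman et al. (2020) and Chewi et al. (2023), and for value queries by Dorn et al. (2026). As in the last of these works, we condition a Wishart matrix on an affine slice. Our reduction needs an exponentially small probability bound on that slice, which we prove directly.

**The chain.** Fix integers $1\le K\le T$, and put

$$J=T+K,\qquad B=\lceil10^5\log n\rceil,\qquad P=JB,\qquad \ell_j=e^{-j/(2K)},\qquad r=10^{-6}.$$

Fix once and for all smooth functions $\psi,\chi,\omega:[0,\infty)\to[0,1]$ with the following properties.

- $\psi$ is non-decreasing, $\psi(w)=w$ on $[0,1/8]$, and $\psi$ is constant on $[1/4,\infty)$.
- $\chi$ is non-increasing, equals $1$ on $[0,r^2/2]$, and vanishes on $[r^2,\infty)$.
- $\omega$ vanishes on $[0,1/16]$ and is constant on $[10,\infty)$. Moreover, $\omega'\le1/2$ everywhere, $\omega'\le0$ on $[1/8,\infty)$, and $\omega'<0$ on $[1/8,9]$.

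These properties imply $\omega\le\psi/2$. Let the keys $\xi_1,\dots,\xi_J\in\mathbb R^B$ be unit vectors, and let $v^*=(v_0^*,\ell_1\xi_1,\dots,\ell_J\xi_J)$ with $\|v_0^*\|\le r\ell_J$. For $v=(v_0,\dots,v_J)\in\mathbb R^n\times(\mathbb R^B)^J$, define

$$H=(\|v_0\|-r\ell_J)_+^2+\sum_{l=1}^J(\|v_l\|-\ell_l)_+^2,\qquad w_l=\frac{\|v_l-\ell_l\xi_l\|^2}{\ell_l^2},\qquad w_*=\frac{\|v-v^*\|^2}{\ell_J^2},$$

$$E_j=H+\sum_{l=1}^j\ell_l^2\psi(w_l),\qquad \Gamma_j=\ell_j^2\,\chi(E_{j-1}/\ell_j^2)\,\omega(w_j),\qquad F=E_J+\ell_J^2\psi(w_*)-\sum_{j=1}^J\Gamma_j.$$

The truncated function

$$F_j=E_j+\psi(1/4)\Big(\ell_J^2+\sum_{l>j}\ell_l^2\Big)-\sum_{l\le j}\Gamma_l$$

involves only the first $j$ keys, and depends on $v_0$ only through $\|v_0\|$. Put $\epsilon_0=Ke^{-T/K}/50$.

**Lemma 2.** *There are absolute constants $C_F$ and $c_F\in(0,1/2]$ with the following properties.*

*(a) We have $F\ge0=F(v^*)$, the gradient of $F$ is $C_F$-Lipschitz, and*

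$$\langle\nabla F(v),v-v^*\rangle\ge\max\Big\{\frac{c_F}{K}\big(F(v)+\|v-v^*\|^2\big),\ F(v)-2K\Big\}.$$

*(b) If $1\le j\le T$ and $w_l(v)\ge1/4$ for all $l>j$, then $F(v)>\epsilon_0$. If also $E_j(v)>r^2\ell_{j+1}^2$, then $F(v)=F_j(v)$.*

**The matrix.** For a positive integer $p$, let $A=U^\top U/n$, where $U$ is an $(n+p+1)\times n$ matrix of independent standard Gaussians. Put

$$\theta=p/n,\qquad\tau=n^2/p,\qquad\eta=10^{-7},\qquad a=160/\eta,\qquad\lambda=a^2\theta^2.$$

For a subspace $X\subset\mathbb R^n$, let $\Pi_X$ be the orthogonal projector onto $A^{1/2}X$, and define

$$\operatorname{res}(X)=\operatorname{tr}\big((\mathbb I-\Pi_X)A^{-1}\big).$$

This measures the part of $A^{-1}$ that $X$ does not capture. A *measurement* is the value at $A$ of a real linear functional on symmetric matrices.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ such that the following hold for $C\le p\le cn$.*

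*(a) With probability at least $1/2$, the matrix $A$ is regular, meaning that*

$$c_0\theta^2\mathbb I\preceq A\preceq9\mathbb I,\qquad|\operatorname{tr}A^{-1}-\tau|\le\tau/8,\qquad\operatorname{tr}(A+\lambda\mathbb I)^{-1}\le\eta\tau/8.$$

*(b) Suppose that a randomised procedure makes at most $n^2/4$ adaptive measurements and returns a subspace $X$ on which these measurements determine the map $x\mapsto Ax$. Then*

$$\Pr\big(A\text{ is regular and }\operatorname{res}(X)\le\tau/100\big)\le e^{-c_0p^2/600}.$$

Both lemmas are proved in Appendix A.

**The objective.** Let $A$ be regular and put $\zeta=r^2\ell_J^2/(2K)$. Call $\hat G\in\mathbb R^{n\times P}$ *admissible* if

$$(1-\zeta)\mathbb I\preceq S:=\hat G^\top A^{-1}\hat G\preceq\mathbb I.$$

Then $A'=A-\hat G\hat G^\top\succeq0$. With $z^*=(\ell_1\xi_1,\dots,\ell_J\xi_J)$, define

$$v(x)=\big(A'^{1/2}x,\ \hat G^\top x\big),\qquad x^*=A^{-1}\hat GS^{-1}z^*.$$

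We have $\|v(x)\|=\|x\|_A$ and $\|z^*\|^2\le K$. Moreover,

$$\hat G^\top x^*=z^*,\qquad\|x^*\|_A^2\le2K,\qquad x^{*\top}A'x^*=z^{*\top}(S^{-1}-\mathbb I)z^*\le2\zeta K=r^2\ell_J^2.$$

We may therefore take $v^*=v(x^*)$. We call $f_0(x)=F(v(x))$ a *hard example*. By Lemma 2, it satisfies Definition 1 and Assumption 1 with parameters

$$L_0=9C_F,\qquad\gamma_0=c_F/K,\qquad\beta_0=2c_0\theta^2,\qquad R_0^2=2K/(c_0\theta^2).\tag{3}$$

**Proposition 1.** *Suppose that*

$$CT\log^2n\,(\log n+T/K)\le p\le cn.\tag{4}$$

*Every ZO algorithm that solves the class of hard examples to tolerance $\epsilon_0$ uses at least $cn^2T/p$ function values.*

### 4.2 Lower Bounds

Choosing $K$, $T$ and $p$ in Proposition 1 gives the next two theorems. All three results are proved in Appendix B.

**Theorem 3.** *Let $n\ge1$, $\gamma\in(0,1]$ and $0<\epsilon\le cL_1R^2$. Every randomised ZO algorithm that solves the class of $\gamma$-quasar-convex functions satisfying Assumption 1 uses at least*

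$$c\,n\min\Big\{M,\ \frac{n}{\log^3(2n)}\Big\}$$

*function values.*

**Theorem 4.** *Let $\gamma\le c$, $0<\beta\le cL_1$ and $0<\epsilon\le c\beta R^2$. Put $\Lambda=\log(\beta R^2/\epsilon)$ and $M_\beta=\gamma^{-1}\sqrt{L_1/\beta}\,\Lambda$, and suppose that*

$$n\ge CM_\beta\log^2(2n)\,\big(\log(2n)+\Lambda\big).$$

*Every randomised ZO algorithm that solves the class of $\beta$-strongly-$\gamma$-quasar-convex functions satisfying Assumption 1 uses at least $c\,nM_\beta$ function values.*

Comparison with Theorems 1 and 2 immediately gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 3, the optimal number of values is $\Theta(nM)$ if $M\le n/\log^3(2n)$. In every dimension it lies between*

$$\frac{c\,n\min\{n,M\}}{\log^3(2n)}\qquad\text{and}\qquad Cn\min\{n,M\}\log(2+M/n).$$

*Under the hypotheses of Theorem 4, it is $\Theta(nM_\beta)$. These statements hold for both deterministic and randomised algorithms.*

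## 5 Conclusions And Future Research Directions

We have determined the ZO complexity of smooth quasar-convex minimisation up to a constant when $M\le n/\log^3(2n)$, and up to logarithmic factors otherwise. In the first range, the costs of dimension, accuracy and non-convexity multiply, and randomisation saves at most a constant factor.

The logarithmic gap for larger $M$ remains open. Theorem 4 does not cover $\gamma$ close to $1$, and we have not treated constraints or noisy values. It would also be useful to attain Theorem 1 with inexpensive iterations.

## A Proofs of Auxiliary Results and Background Material

We use the following published facts.

- **(F1)** Under a log-concave density, every half-space containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).
- **(F2)** Under a centred Gaussian law, the probability of a finite intersection of origin-symmetric slabs is at least the product of their probabilities (Šidák, 1967).
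- **(F3)** Let $U$ be a $k\times n$ standard Gaussian matrix with $k\ge n$. For $t>0$,
$$\Pr\big(\|U\|>\sqrt k+\sqrt n+t\big)\le e^{-t^2/2},\qquad\Pr\big(s_{\min}(U)\le t(\sqrt k-\sqrt{n-1})\big)\le(Ct)^{k-n+1}+e^{-ck}$$
(Davidson and Szarek, 2001; Rudelson and Vershynin, 2009). We also use the classical fact that each diagonal entry of $(U^\top U)^{-1}$ is the reciprocal of a chi-squared variable with $k-n+1$ degrees of freedom.

**Proof of Lemma 1.** By (F1), $\nu_\sigma(\mathcal P_k)\ge e^{-k}$. Jensen's inequality gives $e^{\langle h,z_k\rangle}\le e^{k+\sigma^2\|h\|^2/2}$ for every $h$. Taking $h=z_k/\sigma^2$ proves the first claim.

If every $\rho_k$ is positive, then every $g_k$ is non-zero. Applying (F1) to the discarded half-spaces gives $\nu_\sigma(\mathcal P_N)\le(1-1/e)^N\le e^{-N/3}$. The symmetric set $\mathcal S=\{h:|\langle g_k,h\rangle|\le\rho_k\ \forall k<N\}$ satisfies $u+\mathcal S\subset\mathcal P_N$. Hence

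$$\nu_\sigma(\mathcal P_N)\ge e^{-\|u\|^2/(2\sigma^2)}\int_{\mathcal S}\cosh\frac{\langle u,h\rangle}{\sigma^2}\,d\nu_\sigma(h)\ge e^{-R^2/(2\sigma^2)}\Big(\frac s\sigma\Big)^n\nu_s(\mathcal S),$$

where the last step compares the densities of $\nu_\sigma$ and $\nu_s$.

A standard Gaussian $Z$ satisfies $\Pr(|Z|\le t)\ge e^{-2/t^2}$ for all $t>0$. For $t\ge\sqrt2$, this follows from Chebyshev's inequality. For $t<\sqrt2$, concavity gives $\Pr(|Z|\le t)\ge t/(2\sqrt2)\ge e^{-2/t^2}$. By (F2), therefore, $\nu_s(\mathcal S)\ge\exp(-2s^2\sum_k\|g_k\|^2/\rho_k^2)$. Taking logarithms finishes the proof. ∎

**Proof of Lemma 2.** Since $\omega\le\psi/2$,

$$F\ge H+\tfrac12\sum_{l=1}^J\ell_l^2\psi(w_l)\ge0=F(v^*).\tag{5}$$

*Smoothness.* The function $H$ is the squared distance to a product of balls containing $v^*$. It is therefore convex, with a $2$-Lipschitz gradient. The terms $\ell_l^2\psi(w_l)$ have uniformly bounded Hessians and depend on different blocks. Thus each $E_j$ has a $C$-Lipschitz gradient. Since $E_j\ge0$, this implies $\|\nabla E_j\|^2\le CE_j$.

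It follows that $\chi(E_{j-1}/\ell_j^2)$ and $\omega(w_j)$ have gradients bounded by $C/\ell_j$, with Lipschitz constant $C/\ell_j^2$. So $\nabla\Gamma_j$ is $C$-Lipschitz. On the support of $\Gamma_j$ we have $w_j\ge1/16$, and hence $E_{l-1}\ge\ell_j^2/16>r^2\ell_l^2$ for $l>j$. The closed supports of the $\Gamma_j$ are thus disjoint, and $\sum_j\Gamma_j$ has a $C$-Lipschitz gradient. The same holds for $\ell_J^2\psi(w_*)$.

*Quasar-convexity.* Write $\mathcal Dh=\langle\nabla h(v),v-v^*\rangle$. Then $\mathcal DH\ge H$, $\mathcal Dw_l=2w_l$, $\mathcal Dw_*=2w_*$ and $\mathcal DE_j\ge0$. The terms of $\mathcal DF$ containing $\chi'$ are non-negative. Dropping them, and using $\psi'-\chi\omega'\ge1/2$ where $w_l\le1/8$, gives

$$\mathcal DF\ge H+\sum_{l:\,w_l\le1/8}\ell_l^2w_l+2\sum_{l:\,w_l>1/8}\ell_l^2\chi(E_{l-1}/\ell_l^2)|\omega'(w_l)|w_l+2\ell_J^2w_*\psi'(w_*).\tag{6}$$

In particular, $\mathcal DF\ge H\ge F-2K$.

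Suppose that $j\le J+1$ and $w_l\le1/8$ for all $l<j$. Then (6) and the triangle inequality give

$$\mathcal DF\ge E_{j-1},\qquad\|v-v^*\|^2\le2E_{j-1}+8\sum_{l=j}^J\ell_l^2+8r^2\ell_J^2.\tag{7}$$

For $j\le J$, the bound $\sum_{l\ge j}\ell_l^2\le2K\ell_j^2$ then yields $F+\|v-v^*\|^2\le3E_{j-1}+20K\ell_j^2$. So (a) follows whenever $\mathcal DF\ge c\ell_j^2$ for one such $j\le J$. There are three cases.

- Some $w_j$ exceeds $1/8$. Take the first such $j$. If $E_{j-1}\ge r^2\ell_j^2/2$, use (7). Otherwise $\chi(E_{j-1}/\ell_j^2)=1$ and $\|v_j\|\le2\ell_j$. Then $w_j\in[1/8,9]$, and (6) gives $\mathcal DF\ge c\ell_j^2$.
- Every $w_l$ is at most $1/8$, and $w_*>1/8$. By (7) with $j=J+1$, we have $\mathcal DF\ge E_J\ge\ell_J^2/32$. Now take $j=J$.
- Every $w_l$ is at most $1/8$, and $w_*\le1/8$. Then (6) directly gives $\mathcal DF\ge E_J+2\|v-v^*\|^2\ge F+\|v-v^*\|^2$.

*Part (b).* By (5), $F\ge\frac1{16}\sum_{l=T+1}^J\ell_l^2\ge Ke^{-T/K}/(16e)>\epsilon_0$. If $E_j>r^2\ell_{j+1}^2$, then $E_{l-1}>r^2\ell_l^2$, and so $\Gamma_l=0$, for every $l>j$. Since $w_*\ge w_J\ge1/4$, we obtain $F=F_j$. ∎

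**Proof of Lemma 3.** (a) By (F3), the eigenvalue bounds hold with probability at least $0.9$ for a suitable $c_0$. Each diagonal entry of $A^{-1}$ has mean $n/p$ and standard deviation $(n/p)\sqrt{2/(p-2)}$. Thus $\operatorname{tr}A^{-1}$ has mean $\tau$ and standard deviation at most $\tau\sqrt{2/(p-2)}$. The second condition therefore holds with probability at least $0.9$.

Let $A_1$ be the leading principal submatrix of order $n-ap$. Eigenvalue interlacing and (F3) give

$$E\operatorname{tr}(A+\lambda\mathbb I)^{-1}\le ap/\lambda+E\operatorname{tr}A_1^{-1}\le2\tau/a.$$

By Markov's inequality, the third condition also holds with probability at least $0.9$.

(b) Fix the seed of the procedure, and give it $\operatorname{tr}A$ as one extra measurement. The density of $A$ is proportional to

$$\pi(A)=\det(A)^{p/2}e^{-n\operatorname{tr}A/2}\,\mathbf 1_{A\succ0}.$$

Discard redundant measurements and orthonormalise the others as they are made. Each functional is determined by the earlier answers. By induction and Fubini's theorem, the conditional law of $A$ given all the answers has density proportional to $\pi$ on the affine space $\mathcal A$ of consistent symmetric matrices. This space has dimension $d\ge n(n+1)/2-n^2/4-1\ge n^2/4$.

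Fix the answers, and hence $X$. Let $\mathcal E\subset\mathcal A$ consist of the regular matrices with $\operatorname{res}(X)\le\tau/100$. If $\mathcal E$ is non-empty, fix $\bar A\in\mathcal E$ and put $t=c_0\theta^2/18$. The dilation

$$\Psi(A)=A-t(\bar A-A)$$

maps $\mathcal A$ to itself, preserves the trace, and has Jacobian $(1+t)^d\ge e^{tn^2/8}$.

For $A\in\mathcal E$, the symmetric matrix $Y_0=tA^{-1/2}(\bar A-A)A^{-1/2}$ vanishes on $A^{1/2}X$ and satisfies $Y_0\preceq9tA^{-1}$. Hence

$$Y_0\preceq Y:=9t(\mathbb I-\Pi_X)A^{-1}(\mathbb I-\Pi_X),\qquad0\preceq Y\preceq\tfrac12\mathbb I.$$

Thus $\Psi(A)\succ0$. Using $\operatorname{tr}Y=9t\operatorname{res}(X)$ and $p\tau=n^2$, we obtain

$$\frac{\pi(\Psi(A))}{\pi(A)}=\det(\mathbb I-Y_0)^{p/2}\ge\det(\mathbb I-Y)^{p/2}\ge e^{-p\operatorname{tr}Y}\ge e^{-0.09tn^2}.$$

Consequently $\int_{\mathcal A}\pi\ge\int_{\Psi(\mathcal E)}\pi\ge e^{0.035tn^2}\int_{\mathcal E}\pi$. Since $0.035tn^2\ge c_0p^2/600$, averaging over the answers and the seed proves the claim. ∎

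The last lemma shows that vectors which match successive random keys span many directions, even when their later blocks are large.

**Lemma 4.** *Let $n\ge50K$, and let $\xi_1,\dots,\xi_T$ be independent and uniform on $\{\pm B^{-1/2}\}^B$. Let $u_j\in(\mathbb R^B)^J$ be a function of $\xi_1,\dots,\xi_j$. Let $o_j\in\mathbb R^B$ be a function of $\xi_1,\dots,\xi_{j-1}$ with $\|o_j\|\le2$. Put $c_1=1/4000$. The following implication holds with probability at least $0.99$.*

*If, for every $j\le T$, we have $\|u_j\|\le7\sqrt K$ and the vector formed by the first $j$ blocks of $u_j$ is within $2r$ of $(0,\dots,0,\xi_j-o_j)$, then $Z=[u_1,\dots,u_T]$ has at least $c_1T$ singular values of size at least $\sqrt{c_1}$.*

**Proof.** For a matrix with singular values $s_i$, define

$$\Phi=\sum_i\log(1+s_i^2),\qquad\operatorname{rk}=\sum_i\frac{s_i^2}{1+s_i^2}.$$

Neither quantity decreases when rows or columns are appended. Let $Z_{j,k}$ consist of the first $j$ block rows and the first $k$ columns of $Z$. Put $\Sigma_j=\mathbb I+Z_{j,j-1}Z_{j,j-1}^\top$, and let $\Omega_j$ be the last diagonal $B\times B$ block of $\Sigma_j^{-1}$. Then $0\prec\Omega_j\preceq\mathbb I$, and $\Omega_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

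Call $j$ *open* if $\operatorname{tr}\Omega_j\ge B/2$. Call it *good* if, in addition, $(\xi_j-o_j)^\top\Omega_j(\xi_j-o_j)\ge1/4$. At an open index, given the earlier keys, this quadratic form has mean at least $1/2$ and variance at most

$$2\operatorname{tr}(\Omega_j^2)/B^2+4\|\Omega_jo_j\|^2/B\le18/B.$$

So each index is open but not good with probability at most $288/B$. By Markov's inequality, with probability at least $1-1152/B\ge0.99$ there are at most $T/4$ such indices. Assume this event and the hypothesis of the implication.

The Schur complement formula gives

$$B-\operatorname{tr}\Omega_j\le-\log\det\Omega_j=\Phi(Z_{j,j-1})-\Phi(Z_{j-1,j-1}).$$

The right-hand sides sum to at most $\Phi(Z)$, which is at most $T\log(50K)$ by Hadamard's inequality. Since $B\ge4\log(50K)$, at least $T/2$ indices are open. Hence at least $T/4$ are good.

At a good index, let $h$ consist of the first $j$ blocks of $u_j$. Then $\|h\|\le4$ and $\alpha:=h^\top\Sigma_j^{-1}h\ge(1/2-2r)^2\ge1/5$. By the Sherman–Morrison formula,

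$$\operatorname{rk}(Z_{j,j})-\operatorname{rk}(Z_{j,j-1})=\frac{\|\Sigma_j^{-1}h\|^2}{1+\alpha}\ge\frac{\alpha^2}{16(1+\alpha)}\ge\frac1{480}.$$

Thus $\operatorname{rk}(Z)\ge T/1920\ge2c_1T$. The singular values below $\sqrt{c_1}$ contribute at most $c_1T$ in total, and each of the others contributes at most $1$. ∎

## B Proofs of the Theorems

**Proof of Theorem 1.** Note that $M\ge1$. By (2), the gradient error is at most $\delta=\gamma\epsilon/(12NR)\le L_1R$. Lemma 1 gives $\|z_k\|\le2kR$. Therefore

$$|\langle g_k-\nabla f(x_k),z_k-x^*\rangle|\le\gamma\epsilon/4.\tag{8}$$

*The case $M\le n^2$.* Here $f(y_{k+1})\le f(x_k)\le f(y_k)\le f(0)$. So $\|\nabla f(x_k)\|^2\le2L_1(f(0)-f(x^*))\le L_1^2R^2$, and $\|g_k\|\le2L_1R$. Induction gives $\|y_k\|\le2kR$, and hence $\|z_k-y_k\|\le4NR$.

If bisection is used, it ends with $v-u=2^{-b}(z_k-y_k)$ and $f(v)>f(u)$. Smoothness implies

$$\langle\nabla f(x_k),z_k-y_k\rangle\ge-L_12^{-b-1}\|z_k-y_k\|^2\ge-\gamma\epsilon/4.$$

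Since $z_k-x_k=t(z_k-y_k)$ for some $t\in[0,1]$, we obtain $\langle\nabla f(x_k),z_k-x_k\rangle\ge-\gamma\epsilon/4$. This also holds when $x_k=z_k$. We combine it with (8) and Definition 1, keeping $\beta\ge0$ for later use:

$$\langle g_k,z_k-x^*\rangle\ge\gamma\Big(f(x_k)-f(x^*)+\frac\beta2\|x_k-x^*\|^2-\frac\epsilon2\Big).\tag{9}$$

Put $d_k=f(x_k)-f(y_N)+\epsilon/2$ for $k<N$, and $d_N=\epsilon/2$. This sequence is non-increasing. Smoothness gives

$$f(x_k-g_k/L_1)\le f(x_k)-\frac{\|g_k\|^2}{4L_1}+\frac{\delta^2}{L_1},$$

so $\|g_k\|^2\le4L_1(d_k-d_{k+1})+4\delta^2$. Since $\sum_k(d_k-d_{k+1})/d_k^2\le1/d_N$,

$$\sum_{k<N}\frac{\|g_k\|^2}{\gamma^2d_k^2}\le\frac{8L_1}{\gamma^2\epsilon}+\frac{16N\delta^2}{\gamma^2\epsilon^2}\le\frac{9M^2}{R^2}.$$

We deduce that

$$\text{no }u\text{ with }\|u\|\le R\text{ satisfies }\langle g_k,z_k-u\rangle\ge\gamma d_k\text{ for all }k<N.\tag{10}$$

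Indeed, Lemma 1 with $s=\sigma m/M$ would otherwise give $N/3\le m/2+n\log(M/m)+18m$, contrary to the choice of $N$. If $f(y_N)-f(x^*)>\epsilon$, then (9) shows that $u=x^*$ violates (10). Hence $y_N$ is $\epsilon$-optimal.

In this case $b=\mathcal O(\log(2n))$ and $N=\mathcal O(n\log(1+M/n))$, which gives the stated cost.

*The case $M>n^2$.* Now $x_k=z_k$. Suppose that $\Delta_k=f(z_k)-f(x^*)>\epsilon$ for all $k<N$. By (8), $\rho_k=\langle g_k,z_k-x^*\rangle\ge\gamma\Delta_k/2$. Also $\|g_k\|^2\le4L_1\Delta_k+2\delta^2$, so $\|g_k\|^2/\rho_k^2\le17M^2/R^2$. Lemma 1 with $s=\sigma/(15M)$ gives

$$N/3\le n/2+n\log(15M)+N/6,$$

again contrary to the choice of $N$. So some $z_k$ is $\epsilon$-optimal, and therefore so is $y_N$. Since $M/n\ge\sqrt M$, we have $\log(25M)=\mathcal O(\log(1+M/n))$, which gives the stated cost. ∎

**Proof of Theorem 2.** Put $M'=\gamma^{-1}\sqrt{32L_1/\beta}$, so that $M\le M'\sqrt{\beta R^2/\epsilon}$. If $M'>n^2$, one application of Theorem 1 suffices, because

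$$n^2\log(1+M/n)\le nM'+n^2\log(\beta R^2/\epsilon).$$

Otherwise, run Algorithm 1 with tolerance $\epsilon'=\beta R^2/32$, at a cost of $\mathcal O(nM')$. Define $d_k$ as in the previous proof, with $\epsilon'$ in place of $\epsilon$. The set

$$\mathcal U=\Big\{u:\|u\|\le R,\ \ \langle g_k,z_k-u\rangle\ge\gamma\Big(d_k-\epsilon'+\frac\beta2\|x_k-u\|^2\Big)\ \ \forall k<N\Big\}$$

is determined by the observed values. By (9), it contains $x^*$. For $u\in\mathcal U$, average the inequalities for $u$ and $x^*$ to obtain

$$\Big\langle g_k,z_k-\frac{u+x^*}2\Big\rangle\ge\gamma\Big(d_k-\epsilon'+\frac\beta8\|u-x^*\|^2\Big)\qquad\forall k<N.$$

By (10), $\beta\|u-x^*\|^2/8<\epsilon'$, that is, $\|u-x^*\|<R/2$.

Restart with any point of $\mathcal U$ as the origin and with $R/2$ in place of $R$. This leaves $M'$ unchanged and divides $\epsilon'$ by $4$. After $\mathcal O(\log(2\beta R^2/\epsilon))$ runs we have $\epsilon'\le\epsilon$, and we return the last $y_N$. ∎

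**Proof of Proposition 1.** Treat the output of the algorithm as one additional query, and let $q$ be the resulting budget. We assume that

$$q\le\frac{n^2T}{24a^2p}\tag{11}$$

and construct a measurement procedure that contradicts Lemma 3(b). This suffices, because the right-hand side of (11) is at least $n\ge2$ when the constant $c$ in (4) is at most $1/(24a^2)$.

*Step 1: the procedure.* Let $\mathcal W$ be the set of $P\times P$ matrices with entries in $[-2,2]\cap\frac{\zeta}{8P}\mathbb Z$. Since $P\le2TB$,

$$\log(4|\mathcal W|)\le CT^2\log^2n\,(\log n+T/K).\tag{12}$$

Start with $X=\{0\}$ and perform $\bar m=\lceil2\tau\lambda/T\rceil\le3a^2p/T$ runs. In each run, independently draw:

- a matrix $G\in\mathbb R^{n\times P}$ with independent $\mathcal N(0,1/\tau)$ entries;
- a uniform element $W\in\mathcal W$;
- keys $\xi_1,\dots,\xi_J$ uniform on $\{\pm B^{-1/2}\}^B$;
- a seed for the algorithm.

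Set $\hat G=GW$, $x^{(0)}=0$ and a counter $j=1$, and start the algorithm. When it queries $x$, measure $x^\top Ax$. Evaluate $E_j$ and $F_j$ using

$$(v_1,\dots,v_J)=\hat G^\top x,\qquad\|v_0\|^2=(x^\top Ax-\|\hat G^\top x\|^2)_+.$$

While $j\le T$ and $E_j\le r^2\ell_{j+1}^2$, set $x^{(j)}=x$ and increase $j$ by one. If $j=T+1$, stop the run and call it *complete*. Otherwise, answer the query with $F_j$.

After a complete run, let $D$ be the matrix with columns $(x^{(j)}-x^{(j-1)})/\ell_j$, $j=1,\dots,T$. Measure all entries of $AD$, and replace $X$ by $X^+=X+\operatorname{range}D$.

This procedure is defined for every $A$ and every draw. It determines $A$ on the final $X$, and it makes at most $\bar m(q+nT)\le n^2/4$ measurements.

In Steps 2–5, we condition on a regular $A$ and on the earlier runs, and suppose that $\operatorname{res}(X)>\tau/100$. We show that the next run decreases $\operatorname{res}(X)$ by at least $T/\lambda$ with probability at least $1/(4|\mathcal W|)$.

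*Step 2: obtaining an admissible matrix.* Fix a matrix $\mathsf C$ with $0\preceq\mathsf C\preceq A^{-1}$. For a unit vector $h$, the variable $h^\top G^\top\mathsf CGh$ is a weighted sum of squares of independent standard Gaussians. The weights are at most $1/(c_0p)$ and sum to $\operatorname{tr}\mathsf C/\tau\le2$. Bernstein's inequality and a $1/4$-net of the unit sphere give

$$\Pr\Big(\Big\|G^\top\mathsf CG-\frac{\operatorname{tr}\mathsf C}{\tau}\mathbb I\Big\|>\frac\eta8\Big)\le2\cdot9^Pe^{-cp}\le0.01,$$

where the last step uses (4). Apply this to $A^{-1}$, to $(A+\lambda\mathbb I)^{-1}$ and to $\mathsf C_X=A^{-1/2}(\mathbb I-\Pi_X)A^{-1/2}$. With probability at least $0.97$,

$$\tfrac34\mathbb I\preceq S_0:=G^\top A^{-1}G\preceq\tfrac54\mathbb I,\qquad G^\top(A+\lambda\mathbb I)^{-1}G\preceq\tfrac\eta4\mathbb I,\qquad G^\top\mathsf C_XG\succeq\tfrac1{200}\mathbb I.$$

Rounding the entries of $(1-\zeta/4)S_0^{-1/2}$ gives an element $W_0\in\mathcal W$ with $\|S_0^{1/2}W_0-(1-\zeta/4)\mathbb I\|\le\zeta/4$. The singular values of $S_0^{1/2}W_0$ then lie in $[1-\zeta/2,1]$, so $GW_0$ is admissible. Thus $\hat G$ is admissible with conditional probability at least $1/|\mathcal W|$.

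Admissibility implies $\frac12\mathbb I\preceq W^\top W\preceq2\mathbb I$. With $\Xi=A^{-1/2}\hat G$, it follows that

$$\Xi^\top\Pi_X\Xi=S-\hat G^\top\mathsf C_X\hat G\preceq\Big(1-\frac1{400}\Big)\mathbb I,\qquad\Xi\Xi^\top\preceq\frac\eta2(\mathbb I+\lambda A^{-1}).\tag{13}$$

The second inequality is equivalent to $\hat G^\top(A+\lambda\mathbb I)^{-1}\hat G\preceq\frac\eta2\mathbb I$. Fix such $G$ and $W$. Every choice of keys now defines a hard example $f_0$.

*Step 3: the run is often complete.* Call a query *lucky* if $w_l<1/4$ for some $l$ larger than the counter at the time the query is issued.

Fix the seed, a query number and an index $l$. The event that this query is issued with counter below $l$ is determined by $\xi_1,\dots,\xi_{l-1}$. On that event, so is the query. The inequality $w_l<1/4$ requires $v_l\ne0$ and $\langle\xi_l,v_l/\|v_l\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has conditional probability at most $e^{-3B/8}$. Hence a lucky query occurs with probability at most $qJe^{-3B/8}\le0.01$.

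If no query is lucky, Lemma 2(b) shows that every answer given equals the value of $f_0$. If the run is also incomplete, the same lemma shows that the output has value above $\epsilon_0$. The algorithm fails with probability at most $1/2$, so the run is complete with probability at least $0.49$.

*Step 4: a complete run spans many directions.* Put

$$u_j=\hat G^\top(x^{(j)}-x^{(j-1)})/\ell_j,\qquad o_j=v_j(x^{(j-1)})/\ell_j,$$

and set either vector to zero if a point in its definition is never recorded. For a fixed seed, these vectors depend on the keys as Lemma 4 requires.

At $x^{(j)}$ we have $\psi(w_l)\le r^2$, and hence $\psi(w_l)=w_l$, for every $l\le j$. Thus

$$H+\sum_{l\le j}\|v_l-\ell_l\xi_l\|^2\le r^2\ell_{j+1}^2\qquad\text{at }v=v(x^{(j)}).\tag{14}$$

This also holds for $j=0$. In particular, $\|o_j\|\le1+r$.

In a complete run, (14) shows that the first $j$ blocks of $u_j$ are within $2r$ of $(0,\dots,0,\xi_j-o_j)$. Since $\sum_{l>j}\ell_l^2\le K\ell_j^2$, the remaining blocks have total norm at most $2(\sqrt K+r)$. So $\|u_j\|\le7\sqrt K$. By Lemma 4, with probability at least $0.48$ the run is complete and $\hat G^\top D$ has at least $c_1T$ singular values of size at least $\sqrt{c_1}$. Assume this event.

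By (14), each column of $A'^{1/2}D$ has norm at most $4r$. Therefore at most $c_1T/2$ eigenvalues of $D^\top A'D$ exceed $32r^2/c_1$. Intersect the span of its other eigenvectors with the right singular subspace of $\hat G^\top D$ just found, and let $V$ be the image of this intersection under $D$. Since $D$ is injective on the intersection, $\dim V\ge c_1T/2$. For $x\in V$,

$$x^\top A'x\le\frac{32r^2}{c_1^2}\|\hat G^\top x\|^2\le\frac{\|\hat G^\top x\|^2}{800},\qquad\text{so}\qquad\|\hat G^\top x\|^2\ge\Big(1-\frac1{800}\Big)\|x\|_A^2.\tag{15}$$

*Step 5: the residual decreases.* Since $V\subset X^+$, (15) shows that $\Pi_{X^+}\Xi\Xi^\top\Pi_{X^+}$ has at least $c_1T/2$ eigenvalues of size at least $1-1/800$. The same holds for $\Xi^\top\Pi_{X^+}\Xi$, which has the same non-zero eigenvalues.

The difference $\Pi=\Pi_{X^+}-\Pi_X$ is an orthogonal projector of rank at most $T$. By (13) and Weyl's inequality, the positive semidefinite matrix $\Xi^\top\Pi\Xi$ has at least $c_1T/2$ eigenvalues of size at least $1/800$. Using the second part of (13),

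$$\eta T\le\frac{c_1T}{1600}\le\operatorname{tr}(\Pi\Xi\Xi^\top)\le\frac\eta2\big(T+\lambda\operatorname{tr}(\Pi A^{-1})\big).$$

Hence $\operatorname{res}(X)-\operatorname{res}(X^+)=\operatorname{tr}(\Pi A^{-1})\ge T/\lambda$. The events used in Steps 2–4 have joint probability at least $0.97\cdot0.48/|\mathcal W|\ge1/(4|\mathcal W|)$, as claimed.

*Step 6: the contradiction.* For regular $A$, the residual starts below $2\tau\le\bar mT/\lambda$ and never increases. Conditioning on the runs in turn, and using both parts of Lemma 3, gives

$$\tfrac12(4|\mathcal W|)^{-\bar m}\le\Pr\big(A\text{ is regular and the final }X\text{ has }\operatorname{res}(X)\le\tau/100\big)\le e^{-c_0p^2/600}.$$

By (12) and $\bar m\le3a^2p/T$, this implies $p\le C'T\log^2n\,(\log n+T/K)$ for an absolute constant $C'$. That contradicts (4) once $C>C'$. ∎

**Proof of Theorem 3.** At least one query is always necessary. Indeed, the three functions $\frac{L_1}2\|x-u\|^2$ with $u\in\{0,\pm Re_1\}$ have disjoint sets of $\epsilon$-optimal points when $\epsilon<L_1R^2/8$. After decreasing $c$, we may therefore assume that $n$ exceeds any fixed absolute constant.

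Take $T=K$. We first remove the constant $c_F$ from the quasar-convexity parameter. Let $\varphi(s)=s^{1/c_F}$ on $[0,4]$, and continue $\varphi$ by its tangent line for $s\ge4$. Then $\varphi(s)=c_Fs\varphi'(s)$ on $[0,4]$, and $\varphi(s)\le(s-2)\varphi'(s)$ for $s\ge4$. For a hard example $f_0$, put $\tilde f=K\varphi(f_0/K)$. With $s=f_0(x)/K$, Lemma 2(a) gives

$$\langle\nabla\tilde f(x),x-x^*\rangle\ge\varphi'(s)\max\{c_Fs,\ K(s-2)\}\ge\varphi(s)=\tilde f(x)/K.$$

So $\tilde f$ is $(1/K)$-quasar-convex. Its gradient is $\tilde L$-Lipschitz for an absolute constant $\tilde L$, because $\varphi'$ and $\varphi''$ are bounded, $\varphi''$ vanishes beyond $4$, and $\|\nabla f_0\|^2\le2L_0f_0$.

The function $\varphi$ is known and strictly increasing. Proposition 1 therefore applies to the functions $\tilde f$ with tolerance $\tilde\epsilon=K\varphi(e^{-1}/50)$. By (3), $\tilde LR_0^2/\tilde\epsilon\le C(n/p)^2$.

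Put $Q=L_1R^2/\epsilon$, and choose

$$K=\Big\lfloor\min\Big\{\frac1\gamma,\frac{c'n}{\log^3n}\Big\}\Big\rfloor,\qquad p=\Big\lceil C'\max\Big\{\frac n{\sqrt Q},\ K\log^3n\Big\}\Big\rceil.$$

Here we first fix $C'$ large and then $c'$ small. For $Q$ and $n$ above absolute constants, we have $K\ge1$, condition (4) holds, and $\tilde LR_0^2/\tilde\epsilon\le Q$. The functions $x\mapsto(\epsilon/\tilde\epsilon)\tilde f(R_0x/R)$ are then $\gamma$-quasar-convex and satisfy Assumption 1. By Proposition 1, solving them to tolerance $\epsilon$ takes

$$\Omega\Big(\frac{n^2K}{p}\Big)=\Omega\Big(n\min\Big\{K\sqrt Q,\frac n{\log^3n}\Big\}\Big)=\Omega\Big(n\min\Big\{M,\frac n{\log^3n}\Big\}\Big)$$

function values. ∎

**Proof of Theorem 4.** Choose

$$K=\Big\lfloor\frac{c_F}\gamma\Big\rfloor,\qquad T=K\Big\lfloor\log\frac{\beta R^2}{200\epsilon}\Big\rfloor,\qquad p=\Big\lceil C'n\sqrt{\beta/L_1}\Big\rceil,$$

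with $C'$ large enough that $L_0/\beta_0\le L_1/\beta$ in (3). The hypotheses of the theorem give $1\le K\le T$, $T=\Theta(\Lambda/\gamma)$, $p=\Theta(n\sqrt{\beta/L_1})$ and (4).

Since $\gamma_0\ge\gamma$ and $\beta_0R_0^2=4K$, the functions

$$f(x)=\frac{\beta R^2}{4K}\,f_0\Big(\frac{R_0x}R\Big)$$

are $\beta$-strongly-$\gamma$-quasar-convex and satisfy Assumption 1. If $f(x)\le\epsilon$, then

$$f_0(R_0x/R)\le\frac{4K\epsilon}{\beta R^2}\le\frac{Ke^{-T/K}}{50}=\epsilon_0.$$

Proposition 1 now gives the lower bound $\Omega(n^2T/p)=\Omega(nM_\beta)$. ∎
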